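# Proof of Pull: Optimal Validator Selection in Blockchain-based Multi-agent Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a blockchain-based multi-agent bandit, participants earn validator seats by reporting rewards that nobody else has observed. We ask whether the chain can check that the arms were really pulled. A malicious coalition may read the chain, pool $g$ real reward streams, and spread them over many identities whose estimators are all accurate. We give an audit that, with probability tending to one, seats every honest participant and at most $g$ malicious ones. It uses sealed reports and a final estimate of the means. It does not know $g$, and it allows any number of malicious participants with unlimited computing power.

For every one-parameter natural exponential family of rewards, we determine the exact trade-off between the two error exponents and show that the audit attains all of it. With $M$ participants and $n$ blocks on each of $K$ arms, the optimal failure probability is $n^{-K\kappa+o(1)}$, where
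$$\kappa=\frac12\left(\frac{1-\sqrt{1-1/M}}{1+\sqrt{M-1}}\right)^2\sim\frac1{8M^3}.$$

## 1 Introduction

In a multi-armed bandit (MAB), a player repeatedly pulls an arm and learns from its reward (Auer et al., 2002). Players facing the same arms learn faster by sharing observations. Robust multi-agent MAB studies how much of this gain survives when some of them are malicious (Vial et al., 2021; Zhu et al., 2023).

Xu and Klabjan (2024) place this problem on a blockchain. Their protocol filters participants by reported pull counts, pays malicious participants whose estimators are used, and selects validators by a reputation that measures closeness to the validated estimator. Their guarantee for this selection assumes that malicious estimators are separated from honest ones. They observe that, under a constant cost, a malicious participant does best by sending accurate information.

However, accurate information can be read off the chain for free. A signature shows who reported a reward, but not that the reward was drawn. Moreover, a coalition with a few real streams can dilute them, so that each of its identities contributes some new information and none is a mere copy. This leads to our question: **can the chain limit a coalition to as many seats as it has real reward streams, without ever excluding an honest participant?**

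Several lines of work are close. Proof of work counters the Sybil attack (Douceur, 2002) by tying identities to computation (Aspnes et al., 2005; Nakamoto, 2008). We tie them to the pulls that honest participants already make. Sample amplification shows why this is difficult: $n$ draws of a $K$-dimensional Gaussian can be turned into $n+\Theta(n/\sqrt K)$ that fool even a verifier who knows the mean (Axelrod et al., 2020, 2022). Those results concern one data set, submitted once, at a constant error level.

Chen et al. (2023) make fabrication unprofitable in a Nash equilibrium, whereas our coalition is arbitrary. Barnea et al. (2026) sustain collaboration among strategic bandit players by assuming that rewards are verifiable. Fraboni et al. (2021) and Fung et al. (2020) study free riders and Sybils in federated learning, and Hörner and Onuchic (2026) study a judge choosing between an expert and a quack. Kane et al. (2023) limit the damage that corrupted streams do to an online estimate. To our knowledge, none of these works bounds the number of admitted identities by the data behind them.

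Our contributions are as follows. First, we construct such an audit, with running time $O(M^2Kn)$. It replaces closeness to the consensus by a reputation computed in hindsight, and it needs no separation assumption. Second, we prove that its error exponents are optimal for every $M$ and every allowance of surplus seats. The exponents are the same for Bernoulli, Gaussian and Poisson rewards. Third, when at most $f\gg\sqrt M$ participants are malicious, we show that the optimal exponent is asymptotically $1/(8Mf^2)$.

Section 2 formulates the problem and Section 3 presents the audit. Section 4 states the guarantees, Section 5 discusses their consequences and assumptions, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Problem Formulation

There are $K$ arms and $M$ participants. The participants are split into an honest set $M_H$ and a malicious set $M_A$, both unknown and possibly empty.

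Rewards of arm $i$ have law $p_{\mu_i}$. Here $\{p_\mu\}$ is a known natural exponential family on $\mathbb R$ with mean $\mu$, variance $\sigma^2(\mu)>0$ and natural parameter $\nu(\mu)$. The means lie in a compact interval $I$ in the interior of the mean domain. The vector of means is drawn from a bounded density on $I^K$, so a strategy cannot have it built in.

**Blocks.** The chain holds $n$ blocks for each arm. The arm of each block may be chosen from earlier blocks and independent randomness. In the $t$-th block of an arm, each participant $m$ reports a reward $x_{m,t}$, or equivalently its updated running mean. We suppress the arm index. An honest report is a fresh draw.

**Coalition.** The malicious participants act jointly and own $g\ge0$ streams, where $g$ is an unknown real number. This means that when they write the $t$-th block of an arm, they have received $n_0+\lfloor gt\rfloor$ private draws of that arm. The head start $n_0$ is known and satisfies $1\le n_0\le n^{c_0}$ for a constant $c_0<1$.

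Their reports are arbitrary randomized functions of their draws and of all earlier blocks. Reports are *sealed*, as in a commit-and-reveal scheme, so they cannot depend on honest reports in the same block.

We fix $M$ and $K$, let $n\to\infty$, and write
$$N=(n/n_0)^K,\qquad \ell=\log^2 n .$$
A probability is *negligible* if it decays faster than every power of $n$, uniformly in the means and the strategy.

**Anchor.** After the last block, the auditor holds an anchor $\hat\mu\in I^K$. We require it to be *accurate*, meaning $\max_i|\hat\mu_i-\mu_i|\le\ell/\sqrt n$, outside an event of negligible probability. After projection onto $I$, each of the following qualifies:

- the means themselves, if the environment announces them at the end;
- the auditor's own final estimators, if the auditor is an honest participant;
- the median of all final estimators, if the majority is honest.

**Errors.** An audit maps the chain and the anchor to a validator set $S_V$. For a fixed real allowance $s\in(0,M)$, its errors are
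$$\alpha=\sup P(M_H\not\subseteq S_V),\qquad \beta=\sup P\big(|S_V|\ge |M_H|+g+s\big).$$
The suprema run over $M_H$, $g$ and all strategies. If neither error occurs, the coalition has fewer than $g+s$ seats. For $s=1$ and integer $g$, it has at most $g$.

A pair $a,b>0$ is *achievable* if some audit that is told the means has $\alpha\le N^{-a+o(1)}$ and $\beta\le N^{-b+o(1)}$.

## 3 Methodologies

The audit reads the window $t_0<t\le t_1$ of each arm, where
$$t_0=\lceil n_0e^{\sqrt{\log n}}\rceil,\qquad t_1=\lfloor ne^{-\sqrt{\log n}}\rfloor .$$
Sums over $t$ run over this window. Put $U=\sum_t1/t$, $\hat\sigma=\sigma(\hat\mu)$ and $y_{m,t}=(x_{m,t}-\hat\mu)/\hat\sigma$. Let $\Gamma$ be an equally spaced grid on $I$, including the endpoints, with spacing $w\asymp1/(\ell\sqrt{t_0})$. The audit has one parameter $z>1$.

**Screening.** Discard $m$ unless, on every arm and for every $t$ in the window,
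$$|y_{m,t}|\le\ell,\qquad \Big|\sum_{t_0<t'\le t}y_{m,t'}\Big|\le\ell\sqrt t,\qquad \sum_{t'}\frac{y_{m,t'}^2}{t'}\le U+1. \tag{1}$$
Among the rest, discard both members of every pair $m\neq m'$ with $|\sum_t y_{m,t}y_{m',t}/t|>1$ on some arm. This step removes duplicates, in the spirit of Fung et al. (2020). Call the remaining set $C_0$.

**Replay.** For a nonempty committee $C$, let $\bar x_t$ be its average report. On each arm, start from the grid point $\theta_{t_0+1}$ nearest to $\hat\mu$ and compute
$$\theta_{t+1}=\theta_t+\frac zt(\bar x_t-\theta_t),\qquad e_t=\frac{\hat\mu-\theta_t}{\hat\sigma}. \tag{2}$$

**Reputation.** The accumulated error of $C$ and the reputation of participant $m$ are
$$V=\sum_{\text{arms}}\sum_te_t^2,\qquad R_m=\sum_{\text{arms}}\sum_te_t\,y_{m,t}.$$
A negative $R_m$ means that $m$ tends to repeat the error that the committee had already made. A fresh draw has no such tendency. This score is a sequential relative of the inner-product verifier of Axelrod et al. (2020).

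**Algorithm 1 (Validator Selection).**

1. Set $C=C_0$.
2. If $C$ is empty, or if its replay gives $V\le z^2\log N/|C|$, return $S_V=C$.
3. Otherwise remove a member of $C$ with the lowest reputation and return to step 2.

There are at most $M$ replays, so the audit takes $O(M^2Kn)$ arithmetic operations.

## 4 Error Analysis

### 4.1 Any $M_A$ with any allowance

We first place no restriction on the number of malicious participants.

**Theorem 1.** *A pair $a,b>0$ is achievable if and only if*
$$\sqrt{2(M-s)\,a}+\sqrt{2b}\;\le\;1-\sqrt{1-s/M}. \tag{3}$$
*Algorithm 1 with $z=1+\sqrt{2Ma}$ attains every such pair, using any anchor.*

*Proof sketch.* An estimator built from $|M_H|+g$ streams is unlikely to accumulate much less error than $\log N/(|M_H|+g)$. Hence an oversized committee fails step 2. Whenever a committee fails, a deterministic identity forces its total reputation far below zero. Honest reputations are close to martingales, so the lowest reputation belongs to a malicious member.

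For the converse, a coalition spreads $M-s$ streams evenly over $M$ identities. The audit must remove someone, but each identity could have been an honest participant whom the others imitate. The full proof is in the Appendix. ∎

**Remark.** Taking $M\geq2$, $s=1$, $a=b$ and $n_0=1$ gives the exponent in the abstract. Its order has a simple interpretation. When $M-1$ streams serve $M$ identities, each identity inherits a fraction of about $1/(2M)$ of the committee's error. That error has standardized variance about $1/(Mt)$, so block $t$ carries evidence of about $1/(8M^3t)$ against a given identity.

**Remark.** The case $M=1$ is sample amplification for a stream. A participant who claims every pull but makes only a fraction $g\in(0,1)$ of them is detected with exactly the exponents satisfying $\sqrt{2ga}+\sqrt{2b}\le1-\sqrt g$. Thus every constant-factor inflation of a pull count is eventually exposed, although a small one passes in a single submission (Axelrod et al., 2022).

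### 4.2 $|M_A|\le f$ with one seat per stream

We next assume a bound on the number of malicious participants. If $f<M/2$, the median is an anchor, and anyone can run the audit from the chain alone.

**Theorem 2.** *Let $s=1$ and $2\le f\le M-1$, and restrict both errors to $|M_A|\le f$. Let $\kappa$ be the supremum of all $a$ for which $(a,a)$ is achievable. Then*
$$\frac1{8M(f+2\sqrt M)^2}\le\kappa\le\frac1{8(M-1)f^2}.$$
*Algorithm 1 attains the lower bound, using any anchor. In particular, $\kappa\sim1/(8Mf^2)$ when $f/\sqrt M\to\infty$.*

*Proof sketch.* If an honest participant has the lowest reputation, we may replace each malicious reputation by that one without increasing the total. The result is a combination of honest reputations whose variance depends on $f$. For the converse, we confine the attack of Theorem 1 to $f$ identities. The full proof is in the Appendix. ∎

## 5 Other Performance Measures

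### 5.1 Security of the Protocol

**Consensus.** Suppose that $|M_H|\ge g+s$ and that neither error occurs. Then $S_V$ has a strict honest majority, however many identities the coalition registered. An honest majority of identities can therefore be replaced by an honest majority of pulls, with margin $s$. Auditors who share an anchor obtain the same set. Auditors with private anchors each obtain the guarantee, but their sets may differ.

**Sealing.** Suppose that the coalition sees the current honest reports and that their order is not recorded. With one honest participant, all others can copy that participant. The chain then has the same law whoever the honest one is, so $M\alpha+\beta\ge1$ for $s\le M-1$.

**Anchor.** A coalition holding all identities can draw fictitious means from the prior and simulate $M$ honest participants. With neither an anchor nor a bound on $|M_A|$, every audit therefore has $\alpha+\beta\ge1$.

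### 5.2 Cost of the Audit

**Regret.** The audit requires no extra pulls. Consider $T$ steps in which the honest participants play a common arm chosen from the chain, and suppose that the means are independent. Some arm receives at least $\lceil T/K\rceil$ blocks. Audit that arm alone, treating the other arms as independent randomness. A union bound over its identity gives errors $(T/n_0)^{-a+o(1)}$ and $(T/n_0)^{-b+o(1)}$ for every pair satisfying (3).

**Length of the record.** The exponents are small. For $M=10$ and $s=1$, the common exponent is about $8\times10^{-5}$, and Theorem 1 shows that no audit improves it. Allowing a constant fraction of surplus seats raises its order from $M^{-3}$ to $M^{-1}$.

## 6 Conclusion and Future Work

A record of sealed reports certifies how many real reward streams stand behind a set of identities. Repeatedly removing the participant with the worst hindsight reputation does this with optimal error exponents.

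Our results are asymptotic in $n$ and assume a known reward family. Finite-sample bounds, nonparametric rewards, and the exact trade-off for each bound $f<M$ remain open.

## References

- Aspnes, Jackson and Krishnamurthy (2005). Exposing computationally-challenged Byzantine impostors. Yale technical report.
- Auer, Cesa-Bianchi and Fischer (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.
- Axelrod, Garg, Sharan and Valiant (2020). Sample amplification: increasing dataset size even when learning is impossible. arXiv:1904.12053.
- Axelrod, Garg, Han, Sharan and Valiant (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.
- Barnea, Schlisselberg and Mansour (2026). Collaborating in multi-armed bandits with strategic agents. arXiv:2605.13145.
- Chen, Zhu and Kandasamy (2023). Mechanism design for collaborative normal mean estimation. arXiv:2306.06351.
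- Douceur (2002). The Sybil attack. *IPTPS*.
- Esseen (1958). On mean central limit theorems. *Kungl. Tekn. Högsk. Handl.* 121.
- Fraboni, Vidal and Lorenzi (2021). Free-rider attacks on model aggregation in federated learning. *AISTATS*.
- Fung, Yoon and Beschastnikh (2020). The limitations of federated learning in Sybil settings. *RAID*.
- Hoeffding (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* 36.
- Hörner and Onuchic (2026). Separating the wheat from the chaff. arXiv:2601.00653.
- Kane, Diakonikolas, Xiao and Liu (2023). Online robust mean estimation. arXiv:2310.15932.
- Le Cam (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.
- Nakamoto (2008). Bitcoin: a peer-to-peer electronic cash system.
- Rissanen (1984). Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory* 30.
- Vial, Shakkottai and Srikant (2021). Robust multi-agent multi-armed bandits. arXiv:2007.03812.
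- Xu and Klabjan (2024). Decentralized blockchain-based robust multi-agent multi-armed bandit. arXiv:2402.04417.
- Zhu, Koppel, Velasquez and Liu (2023). Byzantine-resilient decentralized multi-armed bandits. arXiv:2310.07320.

## Appendix: Proof of Results in Section 4

All asymptotic notation is uniform in the means, the order of the blocks and the coalition's strategy. We have $\log N=\Theta(\log n)$ and $KU=(1+o(1))\log N$. Every positive power of $t_0$ or of $n/t_1$ dominates every power of $\ell$.

Write $\sigma=\sigma(\mu)$ and $\psi(\delta)=\log E_\mu e^{\delta(X-\mu)}$. Uniformly for $\mu$ near $I$, as $\delta\to0$ and $\theta\to\mu$,
$$\psi(\delta)=\tfrac12\sigma^2\delta^2+O(|\delta|^3),\qquad \nu(\theta)-\nu(\mu)=\frac{\theta-\mu}{\sigma^2}+O((\theta-\mu)^2). \tag{4}$$
The likelihood ratio $dp_\theta/dp_\mu$ equals $e^{\delta(x-\mu)-\psi(\delta)}$ with $\delta=\nu(\theta)-\nu(\mu)$.

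A sum of $k\ge1$ centered draws exceeds a fixed positive multiple of $\ell\sqrt k$ in absolute value only with negligible probability. This follows from Chernoff's bound with $\delta$ a small multiple of $k^{-1/2}$, and we call it the *tail bound*. It also justifies the anchors listed in Section 2.

Finally, put $\gamma_k=\sqrt{1-s/k}$ for $k>s$.

### A.1 Guarantee of Algorithm 1

**Lemma 1.** *Outside an event of negligible probability, the anchor is accurate and $M_H\subseteq C_0$.*

*Proof.* Let $\varepsilon_{m,t}=(x_{m,t}-\mu)/\sigma$ and fix an honest $m$. By the tail bound, outside a negligible event, $\varepsilon_m$ satisfies the first two conditions of (1) with $\ell/2$ in place of $\ell$. By Hoeffding's inequality,
$$P\Big(\sum_t\min(\varepsilon_{m,t}^2,\ell^2)/t>U+\tfrac12\Big)\le e^{-t_0/(2\ell^4)}.$$

For $m'\ne m$, let $\varepsilon'_t$ be $\varepsilon_{m',t}$ clipped to $[-2\ell,2\ell]$. By sealing, given the means, $\varepsilon_{m,t}$ is independent of the past and $\varepsilon'_t$ jointly. Hence (4) gives
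$$E\exp\Big(\pm\frac{\sqrt{t_0}}{\ell}\sum_t\frac{\varepsilon_{m,t}\varepsilon'_t}t\Big)\le\exp\Big(O\Big(\sum_t\frac{t_0}{t^2}\Big)\Big)=O(1).$$
So $|\sum_t\varepsilon_{m,t}\varepsilon'_t/t|\le\frac12$ outside a negligible event.

With an accurate anchor, $y-\varepsilon=O(\ell^2/\sqrt n)$ whenever either is $O(\ell)$. In particular, the clipping is inactive if $m'$ satisfies (1). Replacing $\varepsilon$ by $y$ changes the partial sums by $o(\sqrt t)$ and the quadratic sums by $o(1)$. Thus $m$ passes both screening steps. ∎

**Lemma 2.** *Let $C\subseteq C_0$ and $c=|C|\ge1$. Then $|e_t|=O(\ell/\sqrt t)$ for $t_0<t\le t_1+1$, and $|e_{t+1}-e_t|=O(\ell/t)$ in the window. Moreover,*
$$\frac{2z}c\sum_{m\in C}R_m+(2z-1)V\le\Big(\frac{z^2}c+o(1)\Big)\log N. \tag{5}$$

*Proof.* Let $\bar y_t$ be the average of $y_{m,t}$ over $C$. Then (2) reads $e_{t+1}=e_t-\frac zt(\bar y_t+e_t)$. Put $\Sigma_t=z\sum_{t_0<t'\le t}\bar y_{t'}$ and $D_t=te_{t+1}+\Sigma_t$. The recursion becomes
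$$D_t=\frac{t-z}{t-1}D_{t-1}+\frac{z-1}{t-1}\Sigma_{t-1},$$
which is a convex combination. Since $|D_{t_0}|=O(\sqrt{t_0})$ and $|\Sigma_t|\le z\ell\sqrt t$, we obtain $|D_t|=O(\ell\sqrt t)$. Both bounds on $e$ follow.

Squaring the recursion for $e$ gives
$$te_{t+1}^2-(t-1)e_t^2=-(2z-1)e_t^2-2ze_t\bar y_t+\frac{z^2}t(\bar y_t+e_t)^2 .$$
Over the window, the left side sums to at least $-t_0e_{t_0+1}^2=-o(1)$. Screening gives $\sum_t\bar y_t^2/t\le U/c+1$, and the bound on $e_t$ gives $\sum_te_t^2/t=o(1)$. By Cauchy–Schwarz, the last term therefore sums to at most $(z^2/c+o(1))U$. Adding over the arms proves (5). ∎

The replay depends on the future through its starting point, and we now remove this dependence. Fix a nonempty $C$, and let $G_C$ be the event that the anchor is accurate and $C\subseteq C_0$. On $G_C$, the starting vector $\phi\in\Gamma^K$ is within $w$ of the means in every coordinate. For given means, at most $3^K$ vectors qualify.

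For a fixed $\phi$, run the recursion for $\theta_t$ from $\phi$. Let $\tilde\theta_t$ be $\theta_t$ clipped to within $t_0^{-1/4}$ of its starting value. Then $\tilde\theta_t$ is a function of earlier blocks only. On $G_C$, for the realized $\phi$, the clipping is inactive by Lemma 2.

Let $\delta_t$ be either $(\tilde\theta_t-\mu)/\sigma^2$ or $\nu(\tilde\theta_t)-\nu(\mu)$. On the same event, $\sigma\delta_t=-e_t+O(\ell/\sqrt n+\ell^2/t)$. So for every constant $\tau$,
$$\sum_t\Big|\psi(\tau\delta_t)-\frac{\tau^2e_t^2}2\Big|=O\Big(\sum_t\Big(\frac{\ell^3}{t^{3/2}}+\frac{\ell^2}{\sqrt{tn}}\Big)\Big)=o(1). \tag{6}$$

**Lemma 3.** *For constants $\lambda=(\lambda_m)_{m\in M_H}$ and every vector of means,*
$$E\Big[1_{G_C}\exp\Big(-\sum_{m\in M_H}\lambda_mR_m-\tfrac12\|\lambda\|^2V\Big)\Big]=O(1).$$

*Proof.* Fix a qualifying $\phi$ and take $\delta_t=(\tilde\theta_t-\mu)/\sigma^2$. The product of
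$$\exp\big(\lambda_m\delta_t(x_{m,t}-\mu)-\psi(\lambda_m\delta_t)\big)$$
over all honest reports in the windows has expectation one.

Now suppose that $G_C$ holds and $\phi$ is the realized start. With $\Delta=\hat\mu-\mu$, on each arm we have
$$\sum_t(\mu-\theta_t)(x_{m,t}-\mu)=\hat\sigma^2\sum_te_ty_{m,t}+\Delta\hat\sigma\sum_t(e_t-y_{m,t})-(t_1-t_0)\Delta^2 .$$
We use this lemma only for $C\supseteq M_H$, and we take that inclusion as part of its hypothesis. Each honest $m$ then satisfies (1), so the last two terms are $O(\ell^2\sqrt{t_1/n})=o(1)$.

Also $\hat\sigma^2/\sigma^2=1+O(\ell/\sqrt n)$ and $\sum_t|e_ty_{m,t}|=O(\ell^2\sqrt{t_1})$. Together with (6), this shows that the product equals the exponential in the lemma up to a factor $e^{o(1)}$. Summing over the at most $3^K$ choices of $\phi$ finishes the proof. ∎

The next lemma is a large-deviation form of Rissanen's (1984) lower bound on accumulated prediction error. Its volume argument is in the spirit of his.

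**Lemma 4.** *Let $d=|M_H|+g\le M$ and fix $x\in(0,1)$. Then*
$$P\big(G_C\text{ and }dV\le x\log N\big)\le N^{-(1-\sqrt x)^2/2+o(1)}.$$

*Proof.* Call a draw *real* if it is an honest report or a private draw of the coalition. Each arm has $O(t_0)$ real draws before its window. Let $\mathcal E$ be the event in the lemma, intersected with the event that their centered sum is at most $\ell\sqrt{t_0}$ in absolute value on each arm. By the tail bound, this removes negligible probability.

Take $\delta_t=\nu(\tilde\theta_t)-\nu(\mu)$. Let $\Lambda(\tau)$ be the product of $\exp(\tau\delta_t(X-\mu)-\psi(\tau\delta_t))$ over all real draws $X$ in the windows, where $t$ is the block at which $X$ is received. For each fixed qualifying $\phi$, this product has expectation one. Hence, with the realized $\phi$,
$$E[1_{\mathcal E}\Lambda(\tau)]\le3^K\quad\text{for every constant }\tau. \tag{7}$$
For $\tau=1$ we claim the stronger bound
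$$E[1_{\mathcal E}\Lambda(1)]\le N^{-1/2+o(1)}. \tag{8}$$

To prove it, fix $\phi$ and consider the part of $\mathcal E$ on which the replay starts at $\phi$. There, two facts hold:

- The likelihood ratio of $p_\phi$ to $p_\mu$ for the real draws before the windows is $\exp(O(w\ell\sqrt{t_0}+w^2t_0))=\Theta(1)$.
- By Lemma 2, $|\theta_{t_1+1}-\mu|=O(\ell/\sqrt{t_1})$ on every arm.

By the first fact, the contribution of $\phi$ to (8) is at most a constant times the probability of the second in a modified experiment. In that experiment, real draws come from $p_\phi$ before the window, from $p_{\tilde\theta_t}$ inside it, and from $p_\mu$ only after it.

At the price of another constant, take the means to be uniform on $I^K$. In the modified experiment nothing depends on $\mu_i$ until the window of arm $i$ has closed, and by then its $\theta_{t_1+1}$ is determined. Conditioning on the arms in the order in which their windows close bounds the probability by $O(\ell/\sqrt{t_1})^K$. There are $O(\ell\sqrt{t_0})^K$ choices of $\phi$, which proves (8).

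Now put $\omega=1-\sqrt x$ and $\tau=\omega/(1-\omega)$. The terms in $X-\mu$ cancel in $\Lambda(1)^\omega\Lambda(-\tau)^{1-\omega}$.

Let $d_t$ be the number of real draws at block $t$. The partial sums of $d_t-d$ are bounded, so summation by parts and Lemma 2 give $\sum_t(d_t-d)e_t^2=o(1)$. Using (6) and $\omega+(1-\omega)\tau^2=\tau$, we obtain on $\mathcal E$
$$\Lambda(1)^\omega\Lambda(-\tau)^{1-\omega}=e^{-\tau dV/2+o(1)}\ge N^{-\tau x/2-o(1)}.$$
Hölder's inequality with (7) and (8) now gives
$$P(\mathcal E)\le N^{\tau x/2-\omega/2+o(1)}=N^{-\omega^2/2+o(1)}.\qquad∎$$

**Proposition 1.** *Let $1<z<1/\gamma_M$. With any anchor, Algorithm 1 has $\beta\le N^{-(1-z\gamma_M)^2/2+o(1)}$. If $|M_A|\le f$, then also*
$$P(M_H\not\subseteq S_V)\le N^{-(z-1)^2/(2q)+o(1)},\qquad q=1+\frac{f(f+1)}M .$$

*Proof.* By Lemma 1, we may assume that the anchor is accurate and $M_H\subseteq C_0$.

Suppose that the audit returns a set $C$ of size $c\ge d+s$, where $d=|M_H|+g$. By step 2,
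$$dV\le z^2(1-s/c)\log N\le z^2\gamma_M^2\log N.$$
Lemma 4 and a union bound over the $2^M$ sets $C$ give the bound on $\beta$.

Next, suppose that an honest participant is removed. Let $m^*$ be the first one, and let $C\supseteq M_H$ be the committee at that moment. Write $c=|C|$, $f'=c-|M_H|$ and $\eta=1-1/z$. Define $v_{m^*}=f'+1$ and $v_m=1$ for the other honest $m$. Since $R_{m^*}$ is the lowest reputation in $C$ and $V>z^2\log N/c$, inequality (5) yields
$$\sum_{m\in M_H}v_mR_m\le\sum_{m\in C}R_m\le-c\eta V+o(\log N).$$

We have $\|v\|^2=c+f'(f'+1)\le cq$, because $f'(f'+1)/(|M_H|+f')$ increases with $f'$. With $\lambda=c\eta v/\|v\|^2$, the exponent in Lemma 3 is therefore at least
$$\frac{c^2\eta^2}{2\|v\|^2}V-o(\log N)\ge\Big(\frac{(z-1)^2}{2q}-o(1)\Big)\log N.$$
Markov's inequality and a union bound over $(C,m^*)$ complete the proof. ∎

### A.2 The optimal attack

The coalition must spread its draws over more reports without losing information. We do this by coupling likelihood ratios, a standard device in the comparison of experiments (Le Cam, 1986).

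**Lemma 5.** *Let $\theta\in I$ and $k_1,k_2\ge B$, with $B$ large. There is a randomized map, depending only on $\theta,k_1,k_2$, with the following property. For every $|\zeta|\le\sqrt M$, it sends $p_{\theta+\zeta/\sqrt{k_1}}^{\otimes k_1}$ to within total variation $O(B^{-1/4})$ of $p_{\theta+\zeta/\sqrt{k_2}}^{\otimes k_2}$.*

*Proof.* Let $X^{(j)}\sim p_\theta^{\otimes k_j}$ have standardized sum $Z_j$. We use Esseen's (1958) theorem: the standardized sum of $k$ i.i.d. variables with standardized third absolute moment $m_3$ is within $O(m_3/\sqrt k)$ of a standard normal in Wasserstein-1 distance. We can therefore couple the two samples so that $E|Z_1-Z_2|=O(B^{-1/2})$. The map draws $X^{(2)}$ from its conditional law given $X^{(1)}$.

Let $L_j$ be the likelihood ratio of $p_{\theta+\zeta/\sqrt{k_j}}^{\otimes k_j}$ to $p_\theta^{\otimes k_j}$ at $X^{(j)}$. By (4), $EL_j^2=O(1)$ and
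$$\log L_j=\frac{\zeta Z_j}{\sigma(\theta)}-\frac{\zeta^2}{2\sigma^2(\theta)}+O\Big(\frac{1+|Z_j|}{\sqrt B}\Big).$$
The output law and the target law give a set $A$ the probabilities $E[L_11_A(X^{(2)})]$ and $E[L_21_A(X^{(2)})]$. By Cauchy–Schwarz, these differ by at most
$$E|L_1-L_2|\le E\big[(L_1+L_2)\min(1,|\log L_1-\log L_2|)\big]=O(B^{-1/4}).\qquad∎$$

**Proposition 2.** *Let $f$ be an integer with $s<f\le M$, and let $\gamma_f<\rho<1$. Put*
$$J=M-f+f\rho^2,\qquad a_\rho=\frac{(1-\rho)^2}{2J},\qquad b_\rho=\frac{f(\rho-\gamma_f)^2}{2J}.$$
*No pair with $a>a_\rho$ and $b>b_\rho$ is achievable, even if both errors are restricted to $|M_A|\le f$.*

*Proof.* We compare several scenarios with one intermediate law, as in Hoeffding (1965). Fix the means. The strategies below do not depend on them, and all estimates are uniform in them.

The strategies treat the arms independently. The order of the blocks is a function of the reports and of independent randomness, so we may ignore it. We regard any coins of the audit as part of the chain.

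Fix a set $F$ of $f$ participants. Let $r_m=\rho$ on $F$ and $r_m=1$ elsewhere, so that $\sum_mr_m^2=J$. Split the blocks after $t_0$ into batches $(T_j,T_{j+1}]$, where
$$T_1=t_0,\qquad B_j=T_{j+1}-T_j=\lfloor T_j/\ell\rfloor.$$
We complete the last batch beyond block $n$, which only helps the auditor. There are $O(\ell^2)$ batches.

Let $\Pi$ be the projection onto $I$. Let $\vartheta_1$ be the projected average of the first $t_0$ reports of participant 1, and set
$$\vartheta_{j+1}=\Pi\Big(\vartheta_j+\frac1{JT_{j+1}}\sum_mr_m\sum_{T_j<t\le T_{j+1}}(x_{m,t}-\vartheta_j)\Big).$$
Write $\Delta_j=\mu-\vartheta_j$ and $W=\sum_{\text{arms}}\sum_jB_j\Delta_j^2/\sigma^2$.

*Step 1: the intermediate law $Q$.* Under $Q$, all reports in the first $t_0$ blocks are independent draws from $p_\mu$. In batch $j$ the reports are conditionally independent, and those of $m$ have law $p_{\vartheta_j+r_m\Delta_j}$.

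Put $Y_j=T_j\Delta_j$. Projection does not increase the distance to $\mu$, so $|Y_{j+1}|\le|Y_j-\xi_j|$, where $\xi_j$ is $1/J$ times the $r$-weighted sum of the centered reports in the batch. Conditionally on the past, $\xi_j$ has:

- mean zero;
- variance $B_j\sigma^2(1+O(|\Delta_j|))/J$;
- third moment $O(B_j)$ and fourth moment $O(B_j^2)$.

Induction gives $EY_j^2=O(T_j)$ and then $EY_j^4=O(T_j^2)$. In particular $E|\Delta_j|=o(1)$, which sharpens the first bound to $EY_j^2\le\sigma^2(t_0+(1+o(1))T_j/J)$. Consequently,
$$E_QW\le(1+o(1))\frac{\log N}J,\qquad \sum_jQ(B_j\Delta_j^2>1)=O\Big(\sum_j\frac{B_j^2}{T_j^2}\Big)=O\Big(\frac{\log n}\ell\Big)=o(1).$$

Fix $\epsilon\in(0,1]$. Let $\mathcal E_*$ be the event that $W\le(1+\epsilon)\log N/J$ and that $B_j\Delta_j^2\le1$ for all batches and arms. By Markov's inequality, $Q(\mathcal E_*)\ge\epsilon/3$ for large $n$.

*Step 2: the scenarios.* We use the following $f+1$ scenarios, each with a parameter $u$ and an error event.

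| Scenario | $M_A$ | $g$ | $u$ | Error event |
|---|---|---|---|---|
| $0$ | $F$ | $f-s$ | $\gamma_f$ | $\mathcal E_0$: all $M$ participants are seated |
| $m\in F$ | $F\setminus\{m\}$ | $f-1$ | $\rho$ | $\mathcal E_m$: $F^c\cup\{m\}\not\subseteq S_V$ |

The event $\mathcal E_0$ counts toward $\beta$, and the others count toward $\alpha$. Together they cover every output of the audit. Write $f'=|M_A|$, and note that $u^2f'\le g$ in each scenario. A nonempty coalition acts as follows on each arm.

First, it guesses a uniformly random point $\phi$ of $\Gamma$ within $2\ell/\sqrt{n_0}$ of the projected average of its head-start draws. It fills its first $t_0$ blocks with simulated draws from $p_\phi$.

There are $O(\ell^2\sqrt{t_0/n_0})=n^{o(1)}$ candidate points. Hence, with probability $N^{-o(1)}$, the guess on every arm is the grid point nearest to the mean. We condition on this event, which is independent of all remaining draws. The first $t_0$ blocks then have relative entropy $O(t_0w^2)=o(1)$ from their law under $Q$.

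Second, at the start of batch $j$, it reads
$$k_j=\lfloor(1-2/\ell)u^2f'B_j\rfloor$$
private draws that it has not yet used. It converts them into its $f'B_j$ reports by Lemma 5 with $\theta=\vartheta_j$. These draws are available because $k_1+\dots+k_j\le(1-2/\ell)gT_{j+1}\le\lfloor gT_j\rfloor$ for large $n$. The strategy respects sealing.

*Step 3: tilting a scenario toward $Q$.* Regard each private draw as generated when it is read. Define a tilted law $\tilde P$ by making two changes in every batch with $B_j\Delta_j^2\le1$:

- The coalition's $k_j$ draws get mean $\vartheta_j+\rho\Delta_j\sqrt{f'B_j/k_j}$.
- In scenario $m$, the draws of participant $m$ get mean $\vartheta_j+\rho\Delta_j$.

By Lemma 5 with $\zeta=\rho\Delta_j\sqrt{f'B_j}$, the conditional law of such a batch is within $O((t_0/\ell)^{-1/4})$ of its law under $Q$. Coupling the $O(\ell^2)$ batches in turn gives, for every event $\mathcal E$ of the chain,
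$$\tilde P(\mathcal E\cap\mathcal E_*)\ge Q(\mathcal E\cap\mathcal E_*)-o(1).$$

Let $\mathcal L$ be the log-likelihood ratio of the tilted draws to the untilted ones. By (4), under $\tilde P$ a tilted batch adds to $\mathcal L$ a term with conditional mean $(D+o(1))B_j\Delta_j^2/(2\sigma^2)$ and conditional variance $O(B_j\Delta_j^2)$.

The coalition contributes $f'(\rho-u)^2$ to $D$. In scenario $m$, participant $m$ contributes $(1-\rho)^2$. Thus $D=2Jb_\rho$ in scenario $0$ and $D=2Ja_\rho$ in the others.

Take the arms one after another, and stop before the running value of $W$ exceeds $2\log N/J$. The martingale part of the stopped sum has variance $O(\log N)$. By Chebyshev's inequality, on $\mathcal E_*$ and outside an event of $\tilde P$-probability $o(1)$,
$$\mathcal L\le\Big(\frac{(1+\epsilon)D}{2J}+o(1)\Big)\log N .$$
Undoing the tilt and the conditioning on the guess, the scenario satisfies
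$$P(\mathcal E)\ge N^{-(1+\epsilon)D/(2J)-o(1)}\big(Q(\mathcal E\cap\mathcal E_*)-o(1)\big).$$

*Step 4: conclusion.* Apply this bound to the error event of each scenario, sum over the scenarios, and average over the means. Since the error events cover $\mathcal E_*$,
$$\beta N^{(1+\epsilon)b_\rho+o(1)}+f\alpha N^{(1+\epsilon)a_\rho+o(1)}\ge\epsilon/3-o(1).$$
If a pair with $a>a_\rho$ and $b>b_\rho$ were achievable, the left side would tend to zero for small $\epsilon$. This is a contradiction. ∎

### A.3 Proof of Theorem 1

An honest participant can be excluded only if one exists. We may therefore take $f=M-1$ in Proposition 1, which gives $q=M$. So Algorithm 1 attains
$$a(z)=\frac{(z-1)^2}{2M},\qquad b(z)=\frac{(1-z\gamma_M)^2}2,\qquad 1<z<1/\gamma_M .$$
These are exactly the positive pairs with equality in (3). For any pair satisfying (3), the choice $z=1+\sqrt{2Ma}$ lies in this range and gives $a(z)=a$ and $b(z)\ge b$.

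Conversely, a pair violating (3) exceeds some $(a(z),b(z))$ in both coordinates. Proposition 2 with $f=M$ and $\rho=1/z$ has $(a_\rho,b_\rho)=(a(z),b(z))$, so that pair is not achievable. ∎

### A.4 Proof of Theorem 2

In Proposition 1, choose $z$ so that $(z-1)/\sqrt q=1-z\gamma_M$. Both exponents then equal $x^2/2$, where
$$x=\frac{1-\gamma_M}{1+\gamma_M\sqrt q}\ge\frac1{2\sqrt M\,(f+2\sqrt M)} .$$
Here we used $1-\gamma_M\ge1/(2M)$ and $\sqrt q\le1+f/\sqrt M$. This proves the lower bound.

In Proposition 2, choose $\rho$ so that $1-\rho=\sqrt f(\rho-\gamma_f)$, which makes $a_\rho=b_\rho$. Then $J\ge M-1$, and
$$1-\rho=\frac{\sqrt f-\sqrt{f-1}}{1+\sqrt f}\le\frac1{2f}.$$
Therefore $\kappa\le a_\rho\le1/(8(M-1)f^2)$. ∎
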